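# The Speed Limit of Damped Fisher Preconditioning: Tight Round Complexity for Private Federated Convex Optimization with a Capped Step

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedSOFIM aims to save communication rounds in differentially private federated learning by multiplying the privatized gradient by $\eta(\rho I+B_t)^{-1}$, where $B_t$ is a rank-one matrix built at the server. We determine how many rounds **any** positive semidefinite $B_t$ computed from the privatized gradients can save when the base step $\eta/\rho$ is capped at $3/L$. The setting is convex $L$-smooth optimization with Gaussian gradient releases, inactive clipping and constant success probability. Let $K=LR^2/\alpha$, where $R$ bounds the initial distance to a minimizer and $\alpha$ is the error level imposed by the privacy noise. For large $K$ and dimension $d\gtrsim\log^3K$, reaching error $O(\alpha)$ takes $\Theta(K^{2/3}\log^{1/3}K)$ rounds. The lower bound covers matrices of every rank, and a rank-one matrix with $O(d)$ server cost attains it. For $d\ge K$, DP-FedSOFIM under the same cap needs $\Omega(K)$ rounds, as does gradient descent. The possible speedup requires both the noise and the dependence of $B_t$ on the current noisy gradient. It falls short of the $O(\sqrt K)$ rounds of accelerated methods, which are not of this form.

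## 1 Introduction

In differentially private federated learning (DP-FL), clients send clipped and noised gradients to a server (Abadi et al., 2016). Every round costs communication and part of the privacy budget. Computation on gradients that have already been released costs neither, so it is attractive to reduce the number of rounds by changing only the server.

The work closest to ours is DP-FedSOFIM (Nair et al., 2026). Its server keeps a moving average $M_t$ of the privatized aggregates $G_t$ and takes the step $-\eta(\rho I+M_tM_t^\top)^{-1}G_t$. Nair et al. report faster training than with private gradient descent (DP-FedGD), and they prove convergence to a neighborhood of the optimum. Their bounds show no gain in rate. They pay an additive penalty for the dependence of $M_t$ on $G_t$, which they call same-step coupling, and they propose richer curvature matrices as future work.

We ask how far this approach can go. We replace $M_tM_t^\top$ by an arbitrary positive semidefinite matrix computed from the releases, and we cap the base step $\eta/\rho$ at order $1/L$. This range contains every base step for which the stationarity bound of Nair et al. is informative when clipping is inactive.

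The answer follows from a speed limit. Such an update moves by at most $(\eta/\rho)\|G_t\|$. In a flat region, $\|G_t\|$ is close to the norm $\sigma$ of the privacy noise. Covering distance $R$ in $T$ rounds therefore requires $\sigma T/L\gtrsim R$. At a fixed privacy budget $\sigma=\alpha\sqrt T/R$, and the requirement becomes $T^{3/2}\gtrsim K$. We show that this speed can actually be used: a rank-one matrix that sees the current release can turn the length of the noise vector into directed motion.

Our contributions, for smooth convex objectives with inactive clipping and constant success probability, are:

- **A Lower Bound for Every Damped Preconditioner:** For any cap $\gamma\ge1/L$, dimension $d\gtrsim\log^3(2T)$ and noise $\sigma\le LR\sqrt T$, the worst-case error is at least of order $\sigma R/\sqrt T+(R^2/\gamma T)\exp(-C(\gamma\sigma T/R)^2)$.
- **A Matching Rank-One Construction:** For caps of order $1/L$, a rank-one method attains this bound up to universal constants, including one in the exponent. Higher rank brings no further worst-case gain.
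- **Necessity of Noise and Coupling:** For these caps, the best noiseless rate is $\Theta(1/T)$, while the best noise level gives $\Theta(\sqrt{\log T}/T^{3/2})$. If $d\ge T$, then DP-FedSOFIM, delayed preconditioners and diagonal preconditioners all remain at $\Omega(1/T)$.
- **Tight Private Round Complexity:** For these caps and the accountant of Nair et al., the optimal number of rounds is $\Theta(K^{2/3}\log^{1/3}K)$ when $d\gtrsim\log^3K$.

The construction serves to show that the lower bound is tight. Its constants are large, and we make no empirical claims.

Section 2 discusses related work. Section 3 defines the class of methods and the construction. Section 4 states the bounds and their privacy consequences. Sections 5 and 6 conclude, and Appendix A contains the remaining proofs.

## 2 Related Work

### 2.1 Differentially Private Federated Learning

Accelerated stochastic approximation has error $O(LR^2/T^2+\sigma R/\sqrt T)$ (Lan, 2012), which gives $O(\sqrt K)$ rounds in our notation. Lowy and Razaviyayn (2023) and Gao et al. (2024) use it for federated learning without a trusted server. Krouka et al. (2025) and Koskela et al. (2026) save rounds by using curvature information computed by the clients. Koskela et al. release a private low-rank covariance, which permits base steps far above $1/L$. All of these methods lie outside our model.

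### 2.2 Preconditioners Built from Noisy Gradients

The rank-one Fisher proxy originates in SOFIM (Sen et al., 2024). Dependence between a preconditioner and the gradient it multiplies is usually treated as an error to bound (Nair et al., 2026) or to remove (Nayak et al., 2026). We know of no earlier result in which this dependence improves the minimax exponent of a class of preconditioned methods.

### 2.3 Lower Bounds, Path Length and Acceleration

Our proofs use several known tools. Huber functions are the standard hard instances for gradient descent (Drori and Teboulle, 2014). Our main instance is a smoothed maximum of affine functions (Guzmán and Nemirovski, 2015), hidden by a random rotation (Woodworth and Srebro, 2016). Revealing orthogonal directions one at a time forces a long path, as in convex body chasing (Friedman and Linial, 1993).

Gupta et al. (2021) show that gradient descent on quadratics with condition number $\kappa$ has worst-case path length of order $R\sqrt{\log\kappa}$ in high dimension. Our logarithmic factor has a similar source, but the lower bound must hold for every method in the class and the upper bound for every smooth convex function.

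The three sequences in our construction follow the interpolation scheme of Defazio et al. (2024). Controlling a sum of squared velocities through extra damping follows Chambolle and Dossal (2015). Our addition is an adaptive choice of weights under which every step is a damped rank-one step.

## 3 Methodology

### 3.1 Federated Learning Formulation

There are $n$ clients with $m$ records each, and $F$ is the average loss. We use the release mechanism of Nair et al. with clipping threshold $C_g$ and noise multiplier $\sigma_g$. If each record's loss is $C_g$-Lipschitz, clipping is inactive and the server receives

$$G_t=\nabla F(\theta_t)+\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,\nu^2I_d),\qquad \nu=\frac{C_g\sigma_g}{nm}.\tag{1}$$

We work in model (1) and write $\sigma=\sqrt d\,\nu$. Vector norms are Euclidean. The $\sigma$-field $\mathcal F_t$ contains the server's random seed and everything observed before round $t$. The letters $c,C$ denote positive universal constants that may differ between statements.

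### 3.2 Damped Preconditioning

**Definition 3.1 (Damped method).** A $T$-round $\gamma$-damped method starts at $\theta_0=0$ and updates

$$\theta_{t+1}=\theta_t-\eta_t(\rho_tI+B_t)^{-1}G_t,\qquad B_t\succeq0,\quad\rho_t>0,\quad0\le\eta_t/\rho_t\le\gamma.$$

Here $\eta_t,\rho_t,B_t$ are arbitrary measurable functions of $G_0,\dots,G_t$ and a random seed. The output $\hat\theta$ is any measurable function of $G_0,\dots,G_{T-1}$ and the seed.

DP-FedGD has $B_t=0$. DP-FedSOFIM has $B_t=M_tM_t^\top$, where

$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad M_{-1}=0,\qquad\beta\in[0,1).\tag{2}$$

The possible steps lie in a ball, and rank one reaches its whole interior.

**Lemma 3.2 (Reachable steps).** Let $\gamma=\eta/\rho>0$.

(a) If $B\succeq0$ and $D=-\eta(\rho I+B)^{-1}G$, then $\|D+\frac\gamma2G\|\le\frac\gamma2\|G\|$. In particular, $\|D\|\le\gamma\|G\|$.

(b) Suppose $\|D+\frac\gamma2G\|<\frac\gamma2\|G\|$, and write $D=-\frac\gamma2(G+e)$. Then $D=-\eta(\rho I+uu^\top)^{-1}G$ for

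$$u=\sqrt{\frac{\rho}{\|G\|^2-\|e\|^2}}\;(G-e).$$

*Proof.* For (a), the eigenvalues of $\eta(\rho I+B)^{-1}$ lie in $[0,\gamma]$. For (b), $(\rho I+uu^\top)(G+e)=\rho(G+e)+\rho(G-e)=2\rho G$. ∎

Part (b) is the symmetric rank-one secant formula (Nocedal and Wright, 2006).

### 3.3 The Cap on the Base Step

Two facts motivate a cap of order $1/L$. First, the floor in the stationarity theorem of Nair et al. is at least $(L\eta/2\rho)C_g^2$. With inactive clipping we always have $\|\nabla F\|^2\le C_g^2$, so that theorem is informative only for $\eta/\rho<2/L$. Second, DP-FedSOFIM is unstable on a quadratic when the base step is much larger.

**Proposition 3.3 (Instability at large base steps).** Run DP-FedSOFIM with constant $\gamma=\eta/\rho$ in the unclipped model (1). Let $d\ge2$, $\nu>0$, $\beta\in(0,1)$ and $F=\frac L2\|\theta-\theta^\star\|^2$ with $\|\theta^\star\|=R$. Put $X_T^2=\max_{t\le T}\mathbb E\|\theta_t-\theta^\star\|^2$. Then

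$$X_T(LX_T+\sigma)\ge\frac{R\nu}{2T}\bigl(\beta|\gamma L-1|\bigr)^{T-1}.$$

In particular, if $\beta\ge1/2$ and $\gamma>3/L$, then $X_T$ grows exponentially for every $\rho$.

### 3.4 Algorithmic Summary

Algorithm 1 keeps a fast sequence $Z_t$ and an average $Y_t$ that pursues it, and it queries a point between them. When the two are far apart, it slows down so that $Y_t$ moves by only $O(\sigma/L)$ per round.

> **Algorithm 1: Rank-one acceleration under a speed limit**
>
> **Input:** $L,R,\sigma,T$, and constants $\eta,\rho$ with $\eta/\rho\ge1/L$.
>
> Set $h=\frac1{8L}$, $\;x=\frac{h\sigma T}R$, $\;\bar a=\frac x{\sqrt T}$ and $w=\frac\sigma{16}$.
>
> 1. If $x<320$ or $\bar a>1$, take $T$ steps $\theta_{t+1}=\theta_t-hG_t/\max\{1,\bar a\}$ and return the average of $\theta_1,\dots,\theta_T$.
> 2. Otherwise draw $\tau$ uniformly from $\{1,\dots,T\}$ and take $\tau$ steps $\theta_{t+1}=\theta_t-hG_t$. Reset the clock, calling the last iterate $\theta_0$ and the last aggregate $G_{-1}$. Set $Y_0=Z_0=\theta_0$, $S_0=hT$ and $a_0=\bar a$.
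> 3. For $t=0,\dots,T-1$, receive $G_t$ at $\theta_t$ and set
>
> $$\begin{aligned}
> &r_t=wS_ta_t,\qquad N_t=2\|G_{t-1}\|+4\sigma,\qquad\lambda_t=\min\Bigl\{\frac h{a_t},\frac{r_t}{2N_t}\Bigr\},\\
> &S_{t+1}=S_t+\lambda_t,\qquad\omega_t=2\lambda_t/S_{t+1},\\
> &Z_{t+1}=Z_t-\lambda_tG_t,\qquad Y_{t+1}=Y_t+\omega_t(Z_{t+1}-Y_t),\\
> &a_{t+1}=\min\Bigl\{1,\max\Bigl\{\bar a,\frac{\|Z_{t+1}-Y_{t+1}\|}{wS_{t+1}}\Bigr\}\Bigr\},\\
> &\theta_{t+1}=Y_{t+1}+a_{t+1}(Z_{t+1}-Y_{t+1}).
> \end{aligned}$$
>
> 4. Return $Y_T$.

Each prescribed move is executed as $-\eta(\rho I+u_tu_t^\top)^{-1}G_t$, with $u_t$ from Lemma 3.2(b). If the move and $G_t$ are both zero, take $u_t=0$. If any other move violates the hypothesis of that lemma, the method stops and returns $0$. We will show that this is unlikely. The algorithm uses at most $2T$ rounds, with $O(d)$ time per round and $O(d)$ memory.

## 4 Convergence and Privacy Analysis

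### 4.1 Assumptions

**Assumption 4.1 (Smooth convex objective).** The function $F:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and it has a minimizer $\theta^\star$ with $\|\theta^\star\|\le R$.

We write $\Delta(\theta)=F(\theta)-F(\theta^\star)$. We say that a method **has error at least $e$** if, for some $LR$-Lipschitz $F$ satisfying Assumption 4.1, $\mathbb P(\Delta(\hat\theta)\ge e)\ge1/3$. Giving every record the loss $F$ realizes this instance without clipping whenever $C_g\ge LR$.

### 4.2 A Lower Bound for Every Damped Method

The first lemma is the classical statistical bound (see Agarwal et al., 2012). The appendix includes a short proof for our noise model.

**Lemma 4.2 (Statistical error).** If $\sigma\le LR\sqrt T$, every $T$-round method in model (1) has error at least $\sigma R/(80\sqrt T)$.

**Theorem 4.3 (Speed limit).** Let $\gamma\ge1/L$, $0\le\sigma\le LR\sqrt T$ and $d\ge C\log^3(2T)$. Every $T$-round $\gamma$-damped method has error at least

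$$c\left[\frac{\sigma R}{\sqrt T}+\frac{R^2}{\gamma T}\exp\left(-C\Bigl(\frac{\gamma\sigma T}R\Bigr)^2\right)\right].$$

**Remark 4.4 (Origin of the exponential).** The hard function has $k$ nested valleys, each of length $R/\sqrt k$. A valley becomes visible only after the previous one has been partly traversed, and each lowers the loss by a constant factor. Discovering all of them takes a path of length about $R\sqrt k$. The available length is about $\gamma\sigma T$.

### 4.3 A Matching Rank-One Upper Bound

In Step 3 of Algorithm 1, put

$$q_t=Z_t-Y_t,\qquad q_t'=Z_{t+1}-Y_t,\qquad V_t=S_t\Delta(Y_t)+\tfrac12\|Z_t-\theta^\star\|^2+\tfrac12\|q_t\|^2.$$

**Lemma 4.5 (Conditional one-step descent).** Under Assumption 4.1, the recursion in Step 3, run without stopping, satisfies

$$\mathbb E\Bigl[V_{t+1}+\tfrac12\omega_t\|q_t'\|^2+\tfrac12\lambda_t^2\|G_t\|^2\Bigm|\mathcal F_t\Bigr]\le V_t+\frac{2R^2}T.$$

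**Theorem 4.6 (Rank one attains the speed limit).** Let $d\ge4\log(40T)$, $\sigma\ge0$ and $\eta/\rho\ge1/L$. Run Algorithm 1 with $\max\{1,\lfloor T/2\rfloor\}$ in place of $T$. It uses at most $T$ rounds. Under Assumption 4.1, with probability at least $3/4$,

$$\Delta(\hat\theta)\le C\left[\frac{\sigma R}{\sqrt T}+\frac{LR^2}T\exp\left(-c\Bigl(\frac{\sigma T}{LR}\Bigr)^2\right)\right].$$

**Corollary 4.7 (Noise improves the minimax rate).** Let $T$ be large, $d\ge C\log^3(2T)$ and $1/L\le\gamma\le3/L$. Consider the smallest error that a $\gamma$-damped method can guarantee with probability $3/4$ under Assumption 4.1. At $\sigma=0$ it is $\Theta(LR^2/T)$. Its infimum over $\sigma\in[0,LR\sqrt T]$ is $\Theta(LR^2\sqrt{\log T}/T^{3/2})$.

*Proof.* With $y=\sigma T/(LR)$, both bounds have the form $LR^2(yT^{-3/2}+T^{-1}e^{-\Theta(y^2)})$. Setting $y=0$ gives the first claim. Taking $y$ to be a large multiple of $\sqrt{\log T}$ gives the upper bound in the second. If $y$ is below a small multiple of $\sqrt{\log T}$, the second summand is at least $T^{-5/4}$. Otherwise the first summand gives the lower bound. ∎

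### 4.4 Comparison with DP-FedSOFIM

The speedup requires a preconditioner that transfers the current noise from many coordinates into the direction of travel. Three natural designs cannot do so.

**Theorem 4.8 (Preconditioners that do not accelerate).** Let $\gamma\ge1/L$, $0\le\sigma\le LR\sqrt T$ and $d\ge\max\{T,2\}$. Suppose that one of the following conditions holds throughout a $T$-round $\gamma$-damped method.

(a) *DP-FedSOFIM:* $B_t$ is a nonnegative multiple of $M_tM_t^\top$, with $M_t$ as in (2) and any fixed $\beta$.

(b) *Delayed:* $\eta_t,\rho_t,B_t$ are $\mathcal F_t$-measurable.

(c) *Block-diagonal:* some fixed nonempty set of at most $d/T$ coordinates is decoupled from the others in every $B_t$. This includes all diagonal matrices.

Then the method has error at least $cR^2/(\gamma T)$.

Case (a) allows arbitrary schedules for $\eta_t$ and $\rho_t$ under the cap. It also covers bias correction of $M_t$ and the interpolated warm start of Nair et al.

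### 4.5 Privacy Analysis

For a target $(\varepsilon,\delta)$, the accountant of Nair et al. sets $\sigma_g=2\sqrt{nT}/\mu_0$, where $\mu_0$ solves

$$\Phi(\mu_0/2-\varepsilon/\mu_0)-e^\varepsilon\Phi(-\mu_0/2-\varepsilon/\mu_0)=\delta$$

and $\Phi$ is the standard normal distribution function. Every damped method inherits this guarantee, because its queries and output depend only on earlier releases and data-independent quantities. The statistical error level does not depend on $T$:

$$\alpha:=\frac{\sigma R}{\sqrt T}=\frac{2C_gR\sqrt d}{\mu_0m\sqrt n},\qquad K:=\frac{LR^2}\alpha.$$

Call a method *$A$-accurate* if $\mathbb P(\Delta(\hat\theta)\le A\alpha)\ge3/4$ on every instance that satisfies Assumption 4.1 and has $C_g$-Lipschitz record losses.

**Theorem 4.9 (Private round complexity).** Fix a constant $A\ge C$. There is $K_0=K_0(A)$ such that the following hold whenever $K\ge K_0$, $C_g\ge LR$ and $d\ge C\log^3K$.

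(a) For $1/L\le\gamma\le3/L$, the least number of rounds of an $A$-accurate $\gamma$-damped method is $\Theta(K^{2/3}\log^{1/3}K)$. A rank-one method attains this order.

(b) If also $d\ge K$, every $A$-accurate method of a type in Theorem 4.8, with the cap in (a), needs $\Omega(K/A)$ rounds.

(c) For any $\gamma\ge1/L$ with $K/(\gamma L)\ge K_0$, every $A$-accurate $\gamma$-damped method needs at least $(K/(\gamma L))^{2/3}$ rounds. Reaching $O(\sqrt K)$ rounds therefore requires $\gamma L=\Omega(K^{1/4})$.

*Proof.* We have $\sigma\le LR\sqrt T$ and $\sigma T/(LR)=T^{3/2}/K$. Only horizons $T\le K$ need to be considered, and these satisfy the dimension conditions of the earlier theorems.

For (a), Theorem 4.6 gives error at most $C\alpha(1+Ke^{-cT^3/K^2})$. This is at most $2C\alpha$ for $T=\lceil(K^2\log K/c)^{1/3}\rceil$. Conversely, Theorem 4.3 gives error at least

$$\frac{c\alpha K}{3T}e^{-9CT^3/K^2}.$$

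If $T^3\le K^2\log K/(54C)$, this is $\Omega(\alpha K^{1/6}/\log^{1/3}K)$, which exceeds $A\alpha$ for large $K$.

For (b), Theorem 4.8 gives error at least $c\alpha K/(3T)$.

For (c), if $T\le(K/(\gamma L))^{2/3}$, Theorem 4.3 gives error at least $ce^{-C}\alpha(K/(\gamma L))^{1/3}>A\alpha$. ∎

**Table 1.** Worst-case rounds to error $O(\alpha)$ in the setting of Theorem 4.9, with $d\ge K$. The first four rows have base step at most $3/L$.

| Server update | Rounds | Source |
|---|---|---|
| DP-FedGD, tuned and averaged | $\Theta(K)$ | Classical; (5) and Theorem 4.8 |
| DP-FedSOFIM, delayed or diagonal | $\Omega(K)$ | Theorem 4.9(b) |
| Any damped preconditioner | $\Omega(K^{2/3}\log^{1/3}K)$ | Theorem 4.9(a) |
| Algorithm 1, rank one | $O(K^{2/3}\log^{1/3}K)$ | Theorem 4.9(a) |
| Accelerated method, not damped | $O(\sqrt K)$ | Lan (2012) |

## 5 Conclusion

On high-dimensional smooth convex problems with a base step of order $1/L$, damped preconditioning can lower the private round complexity from $K$ to $K^{2/3}\log^{1/3}K$, and no further. Rank one is enough, but the momentum vector used by DP-FedSOFIM gives none of this gain in the worst case. The gain disappears if either the noise or the same-step coupling is removed.

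## 6 Discussion and Future Work

These are worst-case statements about orders of growth. They are compatible with the constant-factor speedups that Nair et al. measure on particular datasets. Three questions remain open.

**Larger Caps:** Theorem 4.3 holds for every $\gamma\ge1/L$, but we match it only for $\gamma=\Theta(1/L)$.

**Active Clipping:** The lower bounds apply to the clipped mechanism when $C_g\ge LR$. The upper bound does not treat clipping bias.

**Parameter-Free Constructions:** Algorithm 1 needs $L$, $R$ and $T$. We do not know whether a simple moving-average rule for $u_t$ attains the same exponent.

## Appendix A: Proofs of Lemmas and Main Results

We use four standard facts.

- **Moreau envelopes.** Let $f$ be convex and $\ell$-Lipschitz. Then $\min_y\{f(y)+\frac L2\|y-\theta\|^2\}$ is convex, $L$-smooth and $\ell$-Lipschitz in $\theta$. The minimizing $y$ lies within $\ell/L$ of $\theta$, and the gradient is $L(\theta-y)$.
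- **Spherical caps** (Ball, 1997). If $v$ is uniform on the unit sphere of a $p$-dimensional subspace and $\|z\|\le1$, then $\mathbb P(|\langle v,z\rangle|>s)\le2e^{-ps^2/2}$.
- **Gaussian norms.** For fixed $g$, we have $\mathbb P(\|\xi_t\|>2\sigma)\le e^{-d/4}$ and $\mathbb P(\|g+\xi_t\|<\sigma/2)\le\mathbb P(\|\xi_t\|<\sigma/2)\le e^{-d/4}$. These follow from Anderson (1955) and the chi-square Chernoff bound.
- **Ville's inequality.** A nonnegative supermartingale satisfies $\mathbb P(\max_tU_t>u)\le\mathbb EU_0/u$.

### Proof of Proposition 3.3

Translate and rotate so that $\theta^\star=0$ and $\theta_0=Re_1$. Write $[y,z]=y_1z_2-y_2z_1$ and $W_t=[\theta_t,M_{t-1}]$. By the Sherman–Morrison formula, $\theta_{t+1}$ differs from $\theta_t-\gamma G_t$ by a multiple of $M_t$. Using $G_t=L\theta_t+\xi_t$, we get

$$\begin{aligned}W_{t+1}&=[\theta_t-\gamma G_t,\ \beta M_{t-1}+(1-\beta)G_t]\\&=\beta(1-\gamma L)W_t+[(1-\beta)\theta_t+\gamma\beta M_{t-1},\ \xi_t].\end{aligned}$$

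The last term has conditional mean zero. Jensen's inequality gives $\mathbb E|W_T|\ge(\beta|\gamma L-1|)^{T-1}\mathbb E|W_1|$, and $\mathbb E|W_1|=(1-\beta)R\nu\sqrt{2/\pi}$.

On the other hand, $\|M_{T-1}\|\le(1-\beta)\sum_{t<T}\|G_t\|$. By Cauchy–Schwarz, $\mathbb E|W_T|\le(1-\beta)TX_T(LX_T+\sigma)$. Comparing the two bounds proves the claim. ∎

### Proof of Lemma 4.2

Assume $\sigma>0$ and put $\mu=\sigma/(4R\sqrt T)\le L/4$. Let $\psi(\theta)=\frac\mu2\|\theta\|^2$ for $\|\theta\|\le2R$, and $\psi(\theta)=2\mu R(\|\theta\|-R)$ otherwise. Draw $v$ uniformly from $\{\pm R/\sqrt d\}^d$ and set $F=\psi-\mu\langle v,\cdot\rangle$. This function satisfies Assumption 4.1 with minimizer $v$, and it is $3\mu R$-Lipschitz. It is quadratic on the ball of radius $R$ around $v$, so convexity gives

$$\Delta(\theta)\ge\tfrac\mu2\min\{\|\theta-v\|,R\}^2.$$

The output is a function of the seed and the vectors $G_t-\nabla\psi(\theta_t)=-\mu v+\xi_t$. From these observations, any guess of the sign of $v_i$ is wrong with probability at least $\Phi(-\mu R\sqrt T/\sigma)=\Phi(-1/4)>0.4$.

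The fraction of coordinates with $\hat\theta_iv_i\le0$ thus has mean at least $0.4$. It is therefore at least $0.1$ with probability at least $1/3$. In that event $\|\hat\theta-v\|^2\ge R^2/10$, so $\Delta(\hat\theta)\ge\mu R^2/20$. By averaging, some fixed $v$ has the same property. ∎

### Proof of Theorem 4.3

Put $x=\gamma\sigma T/R$. It suffices to obtain each of the two summands separately, and Lemma 4.2 gives the first. The second equals $(\sigma R/x)e^{-Cx^2}$ for $x>0$. If $x^2>\log(2T)$ and $C\ge1$, it is at most the first. We may therefore assume $x^2\le\log(2T)$.

**Step 1: the instance.** Set

$$k=\lceil(25x+2)^2\rceil\le1250x^2+9,\qquad a=\frac R{\sqrt k},\qquad\ell=\frac a{10\gamma T}.$$

Let $v_1,\dots,v_k$ be a uniformly random orthonormal family. For $j\le k$, define

$$f_j(\theta)=\ell\max\Bigl\{0,\ \max_{i\le j}4^{-i}\bigl(a-\langle v_i,\theta\rangle\bigr)\Bigr\},$$

and let $F_j$ be its Moreau envelope. The objective is $F=F_k$. It is nonnegative and vanishes at $a\sum_iv_i$, which has norm $R$. Also $\ell/L\le a/10$, so $F$ is $LR$-Lipschitz.

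We claim that

$$\langle v_j,\theta\rangle\le\frac a2\ \text{ and }\ |\langle v_i,\theta\rangle|\le\frac a{10}\ \text{ for all }i>j\quad\Longrightarrow\quad\nabla F(\theta)=\nabla F_j(\theta).\tag{3}$$

On the ball of radius $a/10$ around $\theta$, the $j$-th affine term is at least $0.4a\,4^{-j}$, and each later term is at most $0.3a\,4^{-j}$. So $f_k=f_j$ on that ball. The ball contains the minimizing points of both envelopes, which must therefore coincide. This proves (3).

**Step 2: an auxiliary run.** Use the same seed and noise, but answer round $t$ with $\nabla F_{j_t}(\theta_t)+\xi_t$. The counter starts at $j_0=1$. Set $j_{t+1}=j_t+1$ if $j_t<k$ and $\langle v_{j_t},\theta_{t+1}\rangle>a/2$, and set $j_{t+1}=j_t$ otherwise.

Let $\Lambda=\sum_{t<T}\|\theta_{t+1}-\theta_t\|$ and $D=a+10xR$. Note that $D/a=1+10x\sqrt k\le k$. By Lemma 3.2(a),

$$\mathbb E\Lambda\le\gamma T(\ell+\sigma)=D/10,\qquad\text{so}\qquad\mathbb P(\Lambda>D)\le1/10.$$

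The event $\{j_t<i\}$ is determined by the seed, the noise and $v_1,\dots,v_{i-1}$. On this event, the same variables determine the transcript through round $t$, and hence $\theta_{t+1}$. Given these variables, $v_i$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Therefore

$$\mathbb P\Bigl(j_t<i,\ \|\theta_{t+1}\|\le D,\ |\langle v_i,\theta_{t+1}\rangle|>\frac a{10}\Bigr)\le2e^{-(d-k)/(200k^2)}.$$

Since $k=O(\log(2T))$ and $d\ge C\log^3(2T)$, the sum over $t<T$ and $i\le k$ is at most $1/20$.

Let $E$ be the event that $\Lambda\le D$ and $|\langle v_i,\theta_{t+1}\rangle|\le a/10$ for all $t<T$ and $i>j_t$. We have shown that $\mathbb P(E)\ge0.85$.

**Step 3: the last direction stays hidden.** Work on $E$. At each time either $j_t=k$, or the hypothesis of (3) holds with $j=j_t$ and $\theta=\theta_t$. By induction, the auxiliary run equals the true run.

When the counter first takes the value $j$, we have $\langle v_j,\theta_t\rangle\le a/10$. When it leaves that value, this inner product exceeds $a/2$. Each increment thus uses path length at least $0.4a$, and

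$$j_T\le1+\frac D{0.4a}=3.5+25x\sqrt k<k.$$

The last inequality holds because $k-25x\sqrt k\ge2\sqrt k\ge4$.

**Step 4: the output.** On $\{j_{T-1}<k\}$, the auxiliary output does not depend on $v_k$. By the symmetry $v_k\mapsto-v_k$,

$$\mathbb P\bigl(j_{T-1}<k,\ \langle v_k,\hat\theta\rangle>0\bigr)\le1/2.$$

So with probability at least $0.35$, the event $E$ holds and the true output has $\langle v_k,\hat\theta\rangle\le0$. The minimizing point of the envelope at $\hat\theta$ lies within $a/10$ of $\hat\theta$. Hence

$$\Delta(\hat\theta)\ge0.9\,\ell a\,4^{-k}=0.09\,\frac{R^2}{\gamma T}\,\frac{4^{-k}}k\ge0.09\,\frac{R^2}{\gamma T}\,8^{-1250x^2-9}.$$

Averaging over the orthonormal family gives a fixed instance. ∎

### An auxiliary inequality

Let $p\in\mathbb R^d$ and $s\in(0,1/(2L)]$ be $\mathcal F_t$-measurable, and put $y=\theta_t-sG_t$. Then

$$\mathbb E\Bigl[s\bigl(F(y)-F(p)\bigr)+\tfrac12\|y-p\|^2+\tfrac14s^2\|G_t\|^2\Bigm|\mathcal F_t\Bigr]\le\tfrac12\|\theta_t-p\|^2+s^2\sigma^2.\tag{4}$$

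Indeed, smoothness and convexity give

$$F(y)-F(p)\le\langle G_t-\xi_t,y-p\rangle+\tfrac L2s^2\|G_t\|^2.$$

Multiply by $s$ and use $Ls\le1/2$ together with

$$s\langle G_t,y-p\rangle=\tfrac12\|\theta_t-p\|^2-\tfrac12\|y-p\|^2-\tfrac12s^2\|G_t\|^2,\qquad\mathbb E[\langle\xi_t,y-p\rangle\mid\mathcal F_t]=-s\sigma^2.$$

### Proof of Lemma 4.5

The scalars $a_t,\lambda_t,\omega_t,S_{t+1}$ are positive and $\mathcal F_t$-measurable. Their definitions give

$$s_t:=a_t\lambda_t\le h,\qquad\lambda_t\le\frac h{\bar a}=\frac R{\sigma\sqrt T},\qquad\omega_t\le\frac{r_t}{N_tS_t}\le\frac{a_t}{64}.$$

Let $y=\theta_t-s_tG_t=Y_t+a_tq_t'$. For an $\mathcal F_t$-measurable point $z$, put $p=(1-a_t)Y_t+a_tz$. Then $\theta_t-p=a_t(Z_t-z)$ and $y-p=a_t(Z_{t+1}-z)$. Since $Y_{t+1}=Y_t+(\omega_t/a_t)(y-Y_t)$, convexity gives

$$F(y)-F(p)\ge\frac{a_t}{\omega_t}\bigl(F(Y_{t+1})-F(Y_t)\bigr)+a_t\bigl(F(Y_t)-F(z)\bigr).$$

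Insert this in (4), divide by $a_t^2$, and use $\lambda_t/\omega_t=S_{t+1}/2$ and $\lambda_t^2\sigma^2\le R^2/T$:

$$\begin{aligned}\mathbb E\Bigl[&\tfrac12S_{t+1}\bigl(F(Y_{t+1})-F(Y_t)\bigr)+\lambda_t\bigl(F(Y_t)-F(z)\bigr)\\&+\tfrac12\|Z_{t+1}-z\|^2+\tfrac14\lambda_t^2\|G_t\|^2\Bigm|\mathcal F_t\Bigr]\le\tfrac12\|Z_t-z\|^2+\frac{R^2}T.\end{aligned}$$

Add the cases $z=\theta^\star$ and $z=Y_t$. The function values combine to $S_{t+1}\Delta(Y_{t+1})-S_t\Delta(Y_t)$. Finally, $q_{t+1}=(1-\omega_t)q_t'$ implies $\|q_t'\|^2\ge\|q_{t+1}\|^2+\omega_t\|q_t'\|^2$, which gives the claim. ∎

### Proof of Theorem 4.6

In this proof $T$ denotes the input of Algorithm 1. Halving the horizon changes only the constants, and with input $T=1$ the algorithm ends in Step 1 after one round. The moves in Steps 1 and 2 are of the form $-sG_t$ with $0<s<\eta/\rho$, so they can always be executed.

**Step 1: the first branch.** Sum (4) with $p=\theta^\star$ and $s=h/\max\{1,\bar a\}$. By convexity,

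$$\mathbb E\Delta(\hat\theta)\le\frac{R^2}{2sT}+s\sigma^2\le\frac{4LR^2}T\mathbf 1\{\bar a\le1\}+\frac{3\sigma R}{2\sqrt T}.\tag{5}$$

In this branch either $\bar a>1$ or $\sigma T/(LR)=8x<2560$. In both cases Markov's inequality proves the theorem. From now on assume $x\ge320$ and $\bar a\le1$. We analyze the recursion without stopping, and show that on a good event it never needs to stop.

**Step 2: the good event.** Since $\bar a\le1$, we have $Th^2\sigma^2\le R^2$. Summing (4) over $T$ warm-up steps gives

$$h\sum_{t=1}^T\mathbb E\Delta(\theta_t)\le\tfrac32R^2,\qquad\max_{t\le T}\mathbb E\|\theta_t-\theta^\star\|^2\le3R^2.$$

Averaging over $\tau$ yields $\mathbb EV_0\le3R^2$. By Lemma 4.5,

$$U_t=V_t+\tfrac12\sum_{i<t}\bigl(\omega_i\|q_i'\|^2+\lambda_i^2\|G_i\|^2\bigr)+2R^2(1-t/T)$$

is a nonnegative supermartingale for $0\le t\le T$, with $\mathbb EU_0\le5R^2$. With probability at least $0.9$ it never exceeds $50R^2$. In that case

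$$\max_{t\le T}\|q_t\|\le10R,\qquad\Delta(Y_T)\le\frac{50R^2}{S_T},\qquad\sum_{t=0}^{T-1}\bigl(\omega_t\|q_t'\|^2+\lambda_t^2\|G_t\|^2\bigr)\le100R^2.\tag{6}$$

Except with probability $4Te^{-d/4}\le0.1$, we also have

$$\|\xi_t\|\le2\sigma\quad\text{and}\quad\|G_t\|\ge\sigma/2\qquad(-1\le t<T).\tag{7}$$

Assume (6) and (7), which hold together with probability at least $0.8$. Since $wS_t\ge wS_0=xR/16\ge20R$, the truncation of $a_t$ at $1$ has no effect. Hence $r_t=\max\{wS_t\bar a,\|q_t\|\}$.

**Step 3: every move is a rank-one step.** We prove by induction that

$$\|\theta_{t+1}-\theta_t+2s_tG_t\|\le\tfrac{15}8s_t\|G_t\|.\tag{8}$$

Because $4s_t\le1/(2L)\le\eta/\rho$, this implies the hypothesis of Lemma 3.2(b). It also implies $\|\theta_{t+1}-\theta_t\|\le\|G_t\|/(2L)$, a bound that holds for the last warm-up step as well.

Apply that length bound to the preceding step. Smoothness and (7) give $\|G_t-G_{t-1}\|\le\frac12\|G_{t-1}\|+4\sigma$, and therefore

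$$\|G_t\|\le N_t\le4\|G_t\|+20\sigma\le44\|G_t\|.\tag{9}$$

In particular, $\|q_t'-q_t\|=\lambda_t\|G_t\|\le r_t/2$.

Define $a(q)=\max\{\bar a,\|q\|/(wS_t)\}$ and $\phi(q)=a(q)q$, so that $a(q_t)=a_t$. On the segment from $q_t$ to $q_t'$ we have $a(q)\in[a_t/2,3a_t/2]$. At all but at most two points of that segment, the Jacobian of $\phi$ is either $a(q)I$ or $a(q)(I+qq^\top/\|q\|^2)$. Integrating along the segment gives

$$\phi(q_t')-\phi(q_t)=-s_tJG_t\qquad\text{for a symmetric }J\text{ with }\tfrac12I\preceq J\preceq3I.$$

The update rules give

$$\theta_{t+1}-\theta_t=\phi(q_t')-\phi(q_t)+\Bigl[\omega_t(1-a_{t+1})-\bigl(a(q_t')-a_{t+1}\bigr)\Bigr]q_t'.$$

Since $S_t/S_{t+1}=1-\omega_t/2$,

$$a_{t+1}=\max\Bigl\{\bar a,\ (1-\omega_t)(1-\omega_t/2)\frac{\|q_t'\|}{wS_t}\Bigr\}.$$

Also $\|q_t'\|=\|q_{t+1}\|/(1-\omega_t)\le11R$. It follows that $0\le a(q_t')-a_{t+1}\le\frac32\cdot\frac{11}{20}\,\omega_t\le\omega_t$. The square bracket is thus a difference of two numbers in $[0,\omega_t]$, and its term has norm at most

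$$\omega_t\|q_t'\|\le\frac{2\lambda_t}{S_t}\cdot\frac{3r_t}2=3ws_t\le\tfrac38s_t\|G_t\|.$$

Together with $\|J-2I\|_{\rm op}\le3/2$, this proves (8).

**Step 4: growth of $S_T$.** Every round is of at least one of three types.

*Type I: $\lambda_t=r_t/(2N_t)$.* We have $r_t\ge wS_0\bar a\ge6400R/\sqrt T$. By (9), $\lambda_t\|G_t\|\ge r_t/88\ge72R/\sqrt T$. By (6), there are fewer than $T/3$ such rounds. One of the other two types therefore occurs at least $T/3$ times.

*Type II: $\lambda_t=h/a_t$ and $a_t=\bar a$.* Here $\lambda_t=R/(\sigma\sqrt T)$. If there are at least $T/3$ such rounds, then $S_T\ge R\sqrt T/(3\sigma)$, and (6) gives

$$\Delta(Y_T)\le150\,\sigma R/\sqrt T.$$

*Type III: $\lambda_t=h/a_t$ and $a_t>\bar a$.* Here $r_t=\|q_t\|$, so $\|q_t'\|\ge r_t/2$ and

$$\omega_t\|q_t'\|\ge hw\,S_t/S_{t+1}\ge hw/2.$$

If there are at least $T/3$ such rounds, then $\sum_t\omega_t\|q_t'\|\ge Thw/6=xR/96$. By Cauchy–Schwarz and (6), $\sum_t\omega_t\ge(x/960)^2$. Since $S_0/S_T=\prod_t(1-\omega_t/2)$,

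$$\Delta(Y_T)\le\frac{50R^2}{hT}\exp\Bigl(-\tfrac12(x/960)^2\Bigr).$$

Substituting $h=1/(8L)$ and $x=\sigma T/(8LR)$ completes the proof. ∎

### Proof of Theorem 4.8

Put $\ell=R/(96\gamma T)$. If $\sigma/\sqrt T>\ell$, Lemma 4.2 proves the claim. Assume $\sigma/\sqrt T\le\ell$. Then $\nu\le\ell$, because $d\ge T$. In case (c), relabel the coordinates so that the small block contains coordinate $1$.

**Step 1: speed along one coordinate.** Consider an auxiliary run with $G_t=-\ell e_1+\xi_t$. We claim that

$$\mathbb E|\langle e_1,\theta_{t+1}-\theta_t\rangle|\le8\gamma\ell.\tag{10}$$

In case (b), this coordinate equals $\langle p,G_t\rangle$ for an $\mathcal F_t$-measurable $p$ with $\|p\|\le\gamma$. Its mean absolute value is at most $\gamma(\ell+\nu)$.

In case (c), its absolute value is at most $\gamma$ times the norm of $G_t$ on the small block. The mean is at most $\gamma(\ell+\nu\sqrt{d/T})\le2\gamma\ell$.

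In case (a), the claim follows from Lemma 3.2(a) if $\nu=0$. Otherwise, split off the first coordinate and write $M_t=(b,N)$ and $G_t=(g,\xi')$. The Sherman–Morrison formula gives

$$|\langle e_1,\theta_{t+1}-\theta_t\rangle|\le\gamma\left(|g|+\frac{|b|\,|bg+\langle N,\xi'\rangle|}{b^2+\|N\|^2}\right).\tag{11}$$

The coordinates of $M_t$ are independent Gaussians with variance

$$v^2=\nu^2\,\frac{1-\beta}{1+\beta}\,(1-\beta^{2t+2})\ge(1-\beta)^2\nu^2.$$

Gaussian regression gives $\xi'=\kappa N+\zeta$ with $\kappa=(1-\beta)\nu^2/v^2$. Here $\zeta$ is centered, independent of $N$, and has covariance at most $\nu^2I$. Using $|b|\,\|N\|\le\frac12(b^2+\|N\|^2)$, the right side of (11) is at most

$$\gamma\left(2|g|+\kappa|b|+\frac{|\langle N,\zeta\rangle|}{2\|N\|}\right).$$

We have $\mathbb E|g|\le\ell+\nu$ and $\mathbb E|b|\le(1-\beta^{t+1})\ell+v$. Moreover,

$$\kappa(1-\beta^{t+1})=\frac{1+\beta}{1+\beta^{t+1}}\le2,\qquad\kappa v\le\nu.$$

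The expectation of (11) is therefore at most $\gamma(2\ell+2\nu+2\ell+\nu+\nu/2)\le8\gamma\ell$. This proves (10).

**Step 2: two indistinguishable objectives.** Let $\psi$ be the Moreau envelope of $\ell|\cdot|$ on $\mathbb R$. For $|z|\ge\ell/L$ it equals $\ell|z|-\ell^2/(2L)$, and $\ell/L\le R/96$. Consider

$$F^{(1)}(\theta)=\psi(\langle e_1,\theta\rangle-R/2),\qquad F^{(2)}(\theta)=\psi(\langle e_1,\theta\rangle-R).$$

Both satisfy Assumption 4.1 and are $LR$-Lipschitz. Both have gradient $-\ell e_1$ on the half-space $\langle e_1,\theta\rangle\le R/4$.

By (10), the expected total movement of the first coordinate in the auxiliary run is at most $8\gamma\ell T=R/12$. With probability at least $2/3$, that run stays in the half-space, and it then coincides with the runs on both objectives. The first coordinate of its output is at distance at least $R/4$ from $R/2$ or from $R$. So for one of the two objectives, with probability at least $1/3$,

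$$\Delta(\hat\theta)\ge\frac{\ell R}4-\frac{\ell^2}{2L}\ge\frac{\ell R}5=\frac{R^2}{480\,\gamma T}.\qquad∎$$
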